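# The price of a fixed observation discretization in continuous POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized policy graph handles continuous observations by giving every node its own classifier. The usual alternative is to discretize the observations once. This paper asks how many more observation classes that alternative needs. For sensors with smooth additive noise on the $d$-dimensional torus, we find the exact asymptotic number of classes per node that guarantees a given loss on every task, as the discount factor tends to one. A fixed discretization, even one designed for the task, needs exactly $\sqrt3$ times as many when $d=1$ and $14/5$ times as many when $d=2$. The penalty persists for $d=3$ and vanishes for $d\ge5$. A discretization chosen before the task pays a factor of at least $2^{d/2}$ in every dimension. Under Gaussian noise, graphs also have a horizon-independent guarantee at most noise levels, which fixed discretizations cannot have.

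**Keywords**

Continuous POMDPs, policy graphs, observation discretization, quantization

## 1. Introduction

A robot with a continuous sensor and a finite controller must sort its observations into finitely many classes. In a partially observable Markov decision process (POMDP), one can discretize the observation space once and plan with the result. One can also use the *generalized policy graph* (GPG) of Bai et al. (2014), in which each node has its own *edge classifier*. Bai et al. support the second choice with an example. One classifier in their acrobot policy has six classes, and they estimate that a regular grid would need a million cells to reproduce it.

A discretization, however, need not be regular and need not reproduce any classifier. It only has to support a policy of the same value. *How many more classes does the best fixed discretization need than a GPG needs at each node?*

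We study this question in the worst case over tasks, for a sensor that measures $d$ angles under smooth additive noise. We first determine the number of classes per node needed for loss $\epsilon$ as the discount factor $\gamma$ tends to one. It has order $\epsilon^{-d/2}(1-\gamma)^{-d/4}$ for small $\epsilon$, and we give its exact leading term. We then compare it with the number needed by a fixed discretization (Table 1). The exact ratios depend on neither the noise distribution nor $\epsilon$.

**Table 1.** Classes needed by a fixed discretization, divided by classes needed per GPG node, as $\gamma\to1$.

| Discretization | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| Designed for the task | $\sqrt3$ | $14/5$ | $\ge2\sqrt2$ | open | $1$ |
| Chosen a priori | $\ge\sqrt3$ | $\ge14/5$ | $\ge2\sqrt2$ | $\ge4$ | $\ge2^{d/2}$ |

The ratios have a geometric source. To do well on every task, a controller must in effect reconstruct observations that look like real ones. A GPG can shift its cells at each step, and pays only for rounding to a cell. With fixed cells, the reconstruction must also be spread out again without bias, which adds the error of interpolation on a Delaunay triangulation. The threshold in $d$ arises because $k$ classes suffice for about $k^{4/d}$ steps. Below dimension four, each cell is visited many times and a task can detect that the cells are fixed. Above it, repeat visits are rare enough to conceal.

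## 2. Related work

Hoey and Poupart (2005) aggregate continuous observations according to the plan that follows them, for discrete states. Bai et al. (2014) treat continuous states and bound the number of samples needed to build a classifier. You et al. (2025) cluster observations during graph search, and Lim et al. (2020) analyze sampled observation branches in online search. Kutay et al. (2026) prove lower bounds on controller memory in finite POMDPs. We leave memory unrestricted and limit only the branching.

The best general bounds we know for observation discretization are those of Kara et al. (2024) and Demirci et al. (2025, 2026). They assume a Lipschitz observation density and are linear in the cell diameter. Without contraction assumptions, they call for on the order of $(\epsilon(1-\gamma))^{-d}$ cells in our normalization. We assume more smoothness and obtain matching upper and lower bounds, with constants.

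Our upper bounds simulate one statistical experiment by another (Le Cam, 1964). They use subtractive dither (Ziv, 1985), whitening of quantization error (Zamir and Feder, 1996), and the interpolation kernel of Carter (2002). The geometric constants come from optimal quantization (Zador, 1982), polytope approximation (Gruber, 1993), and dual quantization (Pagès and Wilbertz, 2012). The mixture argument and the quadratic test in our proofs are standard devices of nonparametric testing (Ingster and Suslina, 2003). Quantization with exactly Gaussian error is due to Wilson (2000); see also Hegazy et al. (2024).

The closest idea comes from lossy compression. If reconstructions must have the source distribution, then coding without shared randomness doubles the minimum squared error (Blau and Michaeli, 2019; Theis and Agustsson, 2021). Hamdi et al. (2025) relate the need for shared randomness to the number of reconstructions tested together. In a POMDP, reconstructions must also look correct given the hidden state, which gives error ratios of $3$ and $14/5$ in place of $2$. Moreover, one task must defeat every discretization without knowing which is used.

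## 3. POMDPs with limited observation classes

### 3.1. The model

Consider a POMDP $(S,A,O,T,Z,R,\gamma)$ with a given initial belief. The state space $S$ is standard Borel, $A$ is finite, and $0\le R\le1$. The observation space is $O=\mathbb R^d/\mathbb Z^d$. We identify $u\in O$ with a shortest representative, of length $|u|$. Except in Proposition 5.3, the sensor is additive:

$$Z(s',a,o)=\phi(o-x(s',a)).$$

Here $x$ is any measurable map into $O$. The noise density $\phi$ is smooth, positive, and not invariant under any nonzero translation. The wrapped Gaussian is an example.

A *task* is a choice of $S,A,T,R,x$, and the initial belief. Values are normalized to $[0,1]$, so a policy has value $(1-\gamma)\mathrm E\sum_{t\ge0}\gamma^tR(s_t,a_t)$. Let $V^*$ be the supremum over all history-dependent policies.

### 3.2. Policies and discretizations

A GPG is a finite set of nodes $v=(a,\kappa)$ with a start node. At $v$, the robot takes action $a$, observes $o$, and moves to the node $\kappa(o)$. The measurable map $\kappa$ is the edge classifier. Let $V_k$ be the supremum of values over GPGs in which each classifier takes at most $k$ values.

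A *discretization* is a measurable map $q:O\to\{1,\dots,k\}$. Let $V_q$ be the supremum over GPGs whose classifiers all depend on $o$ only through $q(o)$. This is the optimal value of the discretized POMDP. We compare three worst-case losses:

$$\mathcal L_{\rm graph}=\sup_{\rm task}(V^*-V_k),\qquad
\mathcal L_{\rm task}=\sup_{\rm task}\inf_q(V^*-V_q),\qquad
\mathcal L_{\rm prior}=\inf_q\sup_{\rm task}(V^*-V_q).$$

They are nonincreasing in $k$, and $\mathcal L_{\rm graph}\le\mathcal L_{\rm task}\le\mathcal L_{\rm prior}$. Let $k_{\rm graph}$, $k_{\rm task}$, and $k_{\rm prior}$ be the least $k$ at which the respective loss is at most $\epsilon$. Throughout, $h=k^{-1/d}$.

## 4. Constructions

### 4.1. Overview

A *scheme* uses random numbers to turn each observation into a class, and the class into a *surrogate* $\tilde o\in O$. We run a policy $\pi$ for the original POMDP on the surrogates. The expected reward at time $t$ changes by at most the total variation distance between the two trajectory laws up to time $t$.

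For a given task, some fixed outcome of the random numbers does at least as well as the average. Fixing it gives a $k$-ary policy tree, and truncating the tree gives a GPG with arbitrarily small further loss. Schemes therefore bound $V^*-V_k$. If the class is always $q(o)$, they bound $V^*-V_q$.

### 4.2. Dithered classifiers

A *periodic quantizer* is a map $\Pi:\mathbb R^d\to\mathbb R^d$ that commutes with translations by a lattice $G\mathbb Z^d$ and takes finitely many values on a period cell. Its *density* is the number of values per unit volume.

To *fit* $\Pi$ to the torus, round $(hG)^{-1}$ to an integer matrix $N_k$ and conjugate $\Pi$ by the map $N_k^{-1}G^{-1}=h(I+o(1))$. The result $\Pi_k$ has lattice $N_k^{-1}\mathbb Z^d\supset\mathbb Z^d$, so it acts on $O$. If $\Pi$ has density below one, then $\Pi_k$ has at most $k$ values on $O$ for large $k$.

At each step, draw a uniform dither $U\in O$. Take $\Pi_k(o+U)$ as the class and set

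$$\tilde o=\Pi_k(o+U)-U.\tag{1}$$

The error $\tilde o-o$ is independent of $o$ and has the law of $\Pi_k(U)-U$.

### 4.3. Fixed cells with interpolation

Take a lattice whose points $c$ have centrally symmetric cells $c+\Omega$. Take continuous tent functions $\omega_c\ge0$, translates of one another, with $\sum_c\omega_c(y)=1$ and $\sum_c\omega_c(y)c=y$. If $o\in c+\Omega$, draw the surrogate with density proportional to $\omega_c$. When $o$ has density $p$, the surrogate has density

$$\tilde p(y)=\mathrm E\,p(y+W_y),\qquad W_y=C_y-y+U.\tag{2}$$

Here $C_y=c$ with probability $\omega_c(y)$, and $U$ is independent and uniform on $\Omega$. In particular, $\mathrm EW_y=0$.

### 4.4. The reporting task

The lower bounds in Theorems 5.1 and 5.2 use one family of tasks. Divide $O$ into cubic *boxes* of side $1/\lceil h^{-1.2}\rceil$. Subdivide these into equal cubes of side between $h^4/2$ and $h^4$, and let $A$ be the set of their centers.

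At each time $i\ge1$, a fresh uniform target $x_i$ appears. The robot sees $o_i=x_i+z_i$, where $z_i\sim\phi$, and reports $a_i\in A$. The state records all targets and reports. Given a score function $g$ and a constant $\mu>0$, the reward at time $t$ is one if

$$\sum_{i=1}^tg(a_i-x_i)\le\mu h^2t/2,\tag{3}$$

and zero otherwise. Against fixed discretizations, the record must also pass an *audit*, specified in the appendix. The *truthful* policy reports the center of the cube containing $o_i$.

## 5. Analysis

The analysis has three steps:

1. Quantization changes the observation density by $O(h^2)$, and these changes accumulate as $h^2\sqrt t$.
2. The smallest possible change is a projection in a Hilbert space. Its dual gives a score $g$ for which the reporting task attains the bound (Theorem 5.1).
3. An audit forces a fixed discretization to pay for interpolation as well, unless repeat visits are rare (Theorem 5.2).

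All proofs are in the appendix. We begin with the constants. For a discrete periodic set $P\subset\mathbb R^d$, define

$$e_P(y)=\min_{c\in P}|c-y|^2,\qquad
e^*_P(y)=\inf\{\mathrm E|C-y|^2: C\in P,\ \mathrm EC=y\},$$

where $C$ ranges over random points with finitely many values. Let $\mathrm{div}_d$ and $\mathrm{del}_d$ be the infima of the means of $e_P$ and $e_P^*$ over periodic sets with one point per unit volume. Put

$$\beta_d=\mathrm{div}_d/d,\qquad\beta_d^*=(\mathrm{div}_d+\mathrm{del}_d)/d.$$

Since $e_P^*\ge e_P$, we have $\beta_d^*\ge2\beta_d>0$. Also $\beta_1^*/\beta_1=3$ and $\beta_2^*/\beta_2=14/5$ (Lemma A.4).

The sensor enters through a single number. Let $\mathcal K\subset L^2(\phi)$ be the convex set of functions

$$f_{\Sigma,\nu}=\frac1\phi\Big(\tfrac12\operatorname{tr}(\Sigma\nabla^2\phi)+\int\big(\phi(\cdot-u)-\phi\big)\,\nu(\mathrm du)\Big),$$

where $\Sigma$ is positive definite with $\det\Sigma\ge1$ and $\nu$ is a finite measure on $O$. The first term describes quantization error with covariance proportional to $\Sigma$. The second describes rare jumps that a scheme may add to disguise that error. Define

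$$\Lambda=\inf_{f\in\mathcal K}\|f\|,\qquad F(y)=\frac{y}{\sqrt{y^2+8}}.$$

Lemma A.2 shows that $\Lambda>0$. We take limits in the regime

$$\gamma\to1,\qquad h^2/\sqrt{1-\gamma}\to\lambda\in(0,\infty).\tag{4}$$

**Theorem 5.1.** *In the regime (4), $\mathcal L_{\rm graph}\to F(\beta_d\Lambda\lambda)$. Hence, for every $\epsilon\in(0,1)$, as $\gamma\to1$,*

$$k_{\rm graph}\sim\left(\frac{\beta_d^2\Lambda^2(1-\epsilon^2)}{8\epsilon^2(1-\gamma)}\right)^{d/4}.$$

The classifiers that attain this bound are random translates of one pattern. In the worst case, adapting their shape to the belief gains nothing further at leading order.

**Theorem 5.2.** *In the regime (4), the following hold.*

*(a) If $d\le3$, then $\liminf\mathcal L_{\rm task}\ge F(\beta_d^*\Lambda\lambda)$. If $d\le2$, then $\mathcal L_{\rm task}$ converges to this value.*

*(b) If $d\ge5$, then $\mathcal L_{\rm task}\to F(\beta_d\Lambda\lambda)$.*

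*(c) For every $d$, $\liminf\mathcal L_{\rm prior}\ge F(\beta_d^*\Lambda\lambda)$.*

Replacing $\beta_d$ by $\beta_d^*$ multiplies the required $k$ by $(\beta_d^*/\beta_d)^{d/2}$, which gives Table 1. The next bound shows that all the ratios stay bounded. It is nonasymptotic and does not require additive noise.

**Proposition 5.3.** *Let $q$ be the regular grid of side $h$. Suppose every observation density $p=Z(s',a,\cdot)$ is positive and $C^2$, with*

$$\int_O\frac1{p(o)}\Big(\sum_{i=1}^d\sup_{|w|_\infty\le3h/2}|\partial_i^2p(o+w)|\Big)^2\mathrm do\le K^2.$$

*Then $V^*-V_q\le Kh^2/\sqrt{72(1-\gamma)}$.*

The reporting task has many actions, but the growth with the horizon survives with two, up to a logarithm.

**Corollary 5.4.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that, for $\gamma$ near one, some two-action task has $V^*-V_k>\epsilon$ whenever $k\le c\big((1-\gamma)\ln\frac1{1-\gamma}\big)^{-d/4}$.*

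These worst-case tasks are tuned to the noise level. If one task must be hard over a whole range of noise levels, the gap between graphs and fixed discretizations becomes unbounded.

**Theorem 5.5.** *Let the noise be wrapped Gaussian with covariance $\sigma^2I$, and let $\epsilon>0$.*

*(a) Let $k=m^d$ with $m\ge2$. For every task and every $\gamma$, we have $V^*-V_k\le\epsilon$ for all $\sigma^2$ outside a set of Lebesgue measure at most $1/(\epsilon(m-1)^2)$.*

*(b) For every $k$ and $\sigma_1$, there are a task and a $\gamma$ such that $V^*\ge1-\epsilon$ and $V_q\le\epsilon$ for all $\sigma\le\sigma_1$ and all discretizations $q$ with $k$ classes.*

## 6. An example

The acrobot of Bai et al. (2014) observes two joint angles under Gaussian noise. Reading the angles modulo a full turn gives our case $d=2$. For small $\sigma$, measured in turns, both bounds on $\Lambda$ in Lemma A.2 are asymptotic to $\sqrt{d/2}\,\sigma^{-2}$. At long horizons, the leading terms for this sensor are therefore

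$$k_{\rm graph}\approx\frac{0.028\sqrt{1-\epsilon^2}}{\sigma^2\epsilon\sqrt{1-\gamma}},\qquad k_{\rm task}\approx2.8\,k_{\rm graph}.$$

These numbers cover every task with that sensor. A particular task, such as swinging up, may need far fewer classes and may show a different ratio.

## 7. Conclusion

In the worst case, node-dependent classifiers save a factor of exactly $\sqrt3$ or $14/5$ for sensors of dimension one or two. In high dimensions, they save exponentially over a priori discretization and asymptotically nothing over discretization designed for the task. We have not determined the ratio for $d=3$, or whether it exceeds one for $d=4$. The results concern representation with unlimited nodes, and do not bound the time needed to find a policy. Exact constants for nonadditive sensors also remain open.

## Appendix: Proofs of theorems

Limits are taken in the regime (4). Positive constants $c,C$ and error terms may depend on parameters fixed before the limit. They are uniform over tasks, discretizations, and policies. "With high probability" means with probability tending to one.

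For $\tau>0$, put $t=\lfloor\tau/\ln(1/\gamma)\rfloor$, so that $h^4t\to\lambda^2\tau$. The value of a policy is exactly $\int_0^\infty e^{-\tau}\mathrm ER(s_t,a_t)\,\mathrm d\tau$. By bounded convergence, it suffices to estimate rewards for each fixed $\tau$. If $\Phi$ is the distribution function of a standard normal variable $X$, then

$$\int_0^\infty e^{-\tau}\big(2\Phi(y\sqrt\tau/2)-1\big)\,\mathrm d\tau=\mathrm Ee^{-4X^2/y^2}=F(y).\tag{5}$$

The first lemma converts a change in the observation density into a loss. Write $\langle\cdot,\cdot\rangle_x$ for the inner product in $o$ with weight $\phi(o-x)$.

**Lemma A.1.** *Let $f\in\mathcal K$, $\beta>0$, and $f_0(x,o)=\beta f(o-x)$. Suppose that for every $n$ there are $n$ schemes, each treating the steps independently, with surrogate densities $\phi(o-x)(1+h^2f_j(x,o))$, $1\le j\le n$. Suppose that for large $k$, all $x$, and a constant $C$ independent of $n$,*

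$$|f_j|\le C,\qquad\big|\langle f_i,f_j\rangle_x-\beta^2\|f\|^2\big|\le C/n\quad(0\le i<j\le n).$$

*Choose one of the schemes uniformly at the start. As $k\to\infty$ and then $n\to\infty$, the worst-case loss is at most $F(\beta\|f\|\lambda)+o(1)$.*

*Proof.* Put $s=\beta\|f\|\lambda\sqrt\tau$. Relative to the true trajectory law, the law under scheme $j$ has density

$$Y_j=\prod_{l=1}^t\big(1+h^2f_j(x_l,o_l)\big).$$

Define $Y_0$ in the same way. Each $f_j$ has conditional mean zero. Conditioning one step at a time therefore gives $\mathrm EY_j^2=O(1)$ and

$$\mathrm EY_iY_j=\exp\big(s^2+O(1/n)+o(1)\big)$$

for $i\ne j$ and for $i=j=0$. Thus $\bar Y=\frac1n\sum_{j\ge1}Y_j$ satisfies $\mathrm E(\bar Y-Y_0)^2=O(1/n)+o(1)$.

Under the true law, the $o_l-x_l$ are independent with density $\phi$, whatever the task and policy. Hence $\ln Y_0$ converges in law to $\mathcal N(-s^2/2,s^2)$, and $\mathrm E(1-Y_0)_+\to2\Phi(s/2)-1$. The total variation distance $\mathrm E(1-\bar Y)_+$ differs from this by $O(n^{-1/2})+o(1)$. Now apply (5). □

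The second lemma supplies the score. For $g\in L^2(\phi)$ of mean zero, define the smooth function and the matrix

$$D_g(u)=\mathrm Eg(z+u)=\int g(w)\phi(w-u)\,\mathrm dw,\qquad Q_g=\tfrac12\nabla^2D_g(0).$$

Let $I_\phi$ be the Fisher information matrix of the location family of $\phi$.

**Lemma A.2.** *We have*

$$0<\frac{d(\det I_\phi)^{1/d}}{2\sqrt{\operatorname{Var}\ln\phi(z)}}\le\Lambda\le\|f_{I,0}\|.$$

*For every $\Lambda'<\Lambda$ there is $g$ of mean zero and norm one such that $D=D_g$ and $Q=Q_g$ satisfy*

$$D(u)\ge c|u|^2,\qquad D(u)=u^\top Qu+O(|u|^3),\qquad d(\det Q)^{1/d}\ge\Lambda'.$$

*Proof.* From the definitions,

$$\langle g,f_{\Sigma,\nu}\rangle=\operatorname{tr}(\Sigma Q_g)+\int D_g\,\mathrm d\nu.\tag{6}$$

For $Q\succeq0$, the infimum of $\operatorname{tr}(\Sigma Q)$ over $\det\Sigma\ge1$ is $d(\det Q)^{1/d}$.

Let $g_1$ be $-\ln\phi$ minus its mean. Then $D_{g_1}(u)$ is a Kullback–Leibler divergence, positive for $u\ne0$. Also $Q_{g_1}=I_\phi/2$ is positive definite, since $\phi$ is not constant along any direction. Hence $D_{g_1}(u)\ge c|u|^2$. Applying the Cauchy–Schwarz inequality to (6) gives the lower bound on $\Lambda$. The upper bound is immediate.

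Let $g_0$ be the point of least norm in the closure of $\mathcal K$. It has mean zero and norm $\Lambda$, and $\langle g_0,f\rangle\ge\Lambda^2$ on $\mathcal K$. Taking $\nu$ to be a large point mass in (6) shows $D_{g_0}\ge0$. Therefore $\nabla D_{g_0}(0)=0$ and $Q_{g_0}\succeq0$. Taking $\nu=0$ gives $d(\det Q_{g_0})^{1/d}\ge\Lambda^2$. Let $g$ be $g_0+\delta g_1$, normalized, with $\delta>0$ small. □

Fix such a $g$ for the reporting task. There, the $o_i$ are independent and uniform, and are independent of the $z_i$. Under a deterministic policy, conditioning on the observations fixes the errors $u_i=a_i-o_i$ and leaves the variables $a_i-x_i=z_i+u_i$ independent. Put $\Delta=\sum_{i\le t}D(u_i)$.

**Lemma A.3.** *Uniformly over the observations, the conditional probability of (3) is $\Phi(\mu\lambda\sqrt\tau/2)+o(1)$ under the truthful policy. It is at most $\Phi(-\mu\lambda\sqrt\tau/2)+o(1)$ whenever $\Delta\ge\mu h^2t$.*

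*Proof.* The variable $g(z_i+u_i)$ has mean $D(u_i)$ and variance $1+O(|u_i|)$. The squares are uniformly integrable because $\phi(\cdot-u)\le C\phi$.

If $\Delta\le t^{3/4}$, then $\frac1t\sum|u_i|\le C\sqrt{\Delta/t}\to0$. Lindeberg's theorem gives the probability $\Phi((\mu h^2t/2-\Delta)/\sqrt t)+o(1)$. If $\Delta>t^{3/4}$, the probability tends to zero by Chebyshev's inequality, since $h^2t=O(\sqrt t)$. Finally, the truthful policy has $\Delta=O(th^8)\to0$. □

We also use a standard tail bound. If adapted variables $X_i\in[0,C]$ have conditional means at least $b$, then for $0<\delta<1$,

$$\Pr\Big(\sum_{i\le t}X_i\le(1-\delta)bt\Big)\le e^{-\delta^2bt/2C}.\tag{7}$$

It follows from $e^{-\theta X}\le1-\theta(1-\theta C/2)X$ with $\theta=\delta/C$.

*Proof (Theorem 5.1).* **Upper bound.** Fix $f=f_{\Sigma,\nu}$ and $\beta>\beta_d$. Take a periodic nearest-point quantizer of density one with mean squared error below $d\beta$. Translate its outputs so that the error has mean zero. Its error covariance $\Sigma_0$ is positive definite, and $\det\Sigma_0\le(\operatorname{tr}\Sigma_0/d)^d<\beta^d$.

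Conjugate by a linear map $J$ with $J\Sigma_0J^\top=\beta\Sigma$. Since $|\det J|>1$, the density falls below one. Fit this quantizer to the torus and use (1). The error has mean zero, size $O(h)$, and covariance $h^2(\beta\Sigma+o(1))$. With probability $\beta h^2\nu(O)$, add an independent jump drawn from $\nu/\nu(O)$.

By Taylor's theorem, the surrogate density is $\phi(o-x)(1+\beta h^2f(o-x)+o(h^2))$, uniformly. Lemma A.1 applies with all schemes equal. Let $\beta\to\beta_d$ and $\|f\|\to\Lambda$.

**Lower bound.** Write $|u|_Q^2=u^\top Qu$, and let $e_{P,Q}$ and $e^*_{P,Q}$ be the two errors measured in this norm. Regard a finite set $P\subset O$ as periodic in $\mathbb R^d$. A linear change of variables gives

$$\int_Oe_{P,Q}\ge\mathrm{div}_d(\det Q)^{1/d}|P|^{-2/d},\qquad
\int_Oe^*_{P,Q}\ge\mathrm{del}_d(\det Q)^{1/d}|P|^{-2/d}.\tag{8}$$

Use the reporting task with $\mu<\mathrm{div}_d(\det Q)^{1/d}$. Given the past, a graph chooses its next report from at most $k$ points. Add a regular grid of $\lfloor(\delta k)^{1/d}\rfloor^d$ points to obtain a set $P$. For each $o$, a minimizer of $D(a-o)$ over $a\in P$ lies within $Ch$ of $o$. Thus

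$$\mathrm E[D(u_i)\mid o_1,\dots,o_{i-1}]\ge\int_Oe_{P,Q}-O(h^3).$$

For small $\delta$, (7) and (8) give $\Delta\ge\mu h^2t$ with high probability, because $h^2t\to\infty$. Lemma A.3 and (5) show that the truthful policy beats every such graph by at least $F(\mu\lambda)-o(1)$. By Lemma A.2, $\mu$ can be taken arbitrarily close to $\beta_d\Lambda$.

The formula for $k_{\rm graph}$ follows by solving $F(\beta_d\Lambda\lambda)=\epsilon$ and using monotonicity in $k$. □

Theorem 5.2 needs two more lemmas. The first records known values.

**Lemma A.4.** *We have $\mathrm{div}_1=\frac1{12}$, $\mathrm{del}_1=\frac16$, $\mathrm{div}_2=\frac5{18\sqrt3}$, and $\mathrm{del}_2=\frac1{2\sqrt3}$. They are attained by $\mathbb Z$ and the hexagonal lattice, with Voronoi cells and piecewise linear tents.*

*Proof.* On the line, a gap of length $w$ contributes $w^3/12$ and $w^3/6$ to the two integrals, so equal gaps are optimal.

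The hexagon theorem of Fejes Tóth (see Newman, 1982) states that the mean squared distance from a uniform point of the unit square to any set of $n$ points is at least $5/(18\sqrt3\,n)$. This is the value for regular hexagons of area $1/n$. Applying it to large squares gives $\mathrm{div}_2$.

The infimum defining $e_P^*$ is attained by barycentric coordinates in a Delaunay triangulation (Pagès and Wilbertz, 2012). A triangle with area $w$ and sides $l_1,l_2,l_3$ contributes $w\sum l_i^2/12$. By Weitzenböck's inequality $\sum l_i^2\ge4\sqrt3\,w$, this is at least $w^2/\sqrt3$, with equality for equilateral triangles. There are two triangles per point, so convexity gives $\mathrm{del}_2$. □

Let $\psi=-I_\phi^{-1}\nabla\ln\phi$ and $m(u)=\mathrm E\psi(z+u)$. Then $\psi$ is bounded and $m(u)=u+O(|u|^2)$. The next lemma says that reports based on fixed classes must be inaccurate, locally biased, or unevenly spread.

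**Lemma A.5.** *Let $\mu'<(\mathrm{div}_d+\mathrm{del}_d)(\det Q)^{1/d}$. For large $k$ and every discretization $q$, there are functions $\xi:O\to\mathbb R^d$ and $\chi:O\to\mathbb R$, constant on boxes, with $|\xi|\le Ch$, $|\chi|\le Ch^2$, and $\int\chi=0$, such that*

$$\Psi(a,o)=D(a-o)+\xi(a)\cdot m(a-o)+\chi(a)$$

*satisfies $\Psi\ge-Ch^2$ and $\int_O\Psi(a^{(q(o))},o)\,\mathrm do\ge\mu'h^2$ for all $a^{(1)},\dots,a^{(k)}\in O$.*

*Proof.* Put $r=h^{0.9}$. For each class $j$ of positive measure, choose a ball of radius $r$ containing as much of the class as possible. Let $O_j$ be the part of the class in that ball and $c_j$ its centroid. Let $P$ consist of the $c_j$ and a regular grid of $\lfloor(\delta k)^{1/d}\rfloor^d$ points. Write $e=e_{P,Q}$ and $e^*=e^*_{P,Q}$. The grid ensures $0\le e\le e^*\le Ch^2$.

In each box choose a point $y$ where $e^*$ is at least its mean over the box. The function $e^*+|\cdot|_Q^2$ is convex on $\mathbb R^d$ and equals $|\cdot|_Q^2$ on $P$. A supporting hyperplane at $y$ gives a vector $\xi$ with

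$$|w-y|_Q^2\ge e^*(y)+\xi\cdot(w-y)\qquad\text{for all }w\in P.\tag{9}$$

Choosing a grid point $w$ within $Ch$ of $y$ with $\xi\cdot(w-y)\ge h|\xi|$ shows $|\xi|\le Ch$. Use this $\xi$ on the box, and set $\chi=\bar e-e^*(y)$ there. Here $\bar e\ge\int e^*$ is the average of the chosen values $e^*(y)$. Since $|m(u)|\le C|u|$,

$$\Psi(a,o)\ge c|a-o|^2-Ch^2.\tag{10}$$

Let $\rho$ be the measure of $O\setminus\bigcup_jO_j$. By the choice of the balls, the report is farther than $r$ from $o$ on a set of measure at least $\rho$. If $\rho\ge h^{0.1}$, then (10) bounds the integral below by $ch^{1.9}-Ch^2$, and we are done. Assume $\rho<h^{0.1}$.

We claim that for every $a$, with means taken over $o\in O_j$,

$$\operatorname{mean}\Psi(a,o)\ge\operatorname{mean}|o-c_j|_Q^2+\bar e-o(h^2).$$

If $|a-c_j|>C_1r$ for a large constant $C_1$, this follows from (10). Otherwise, lift all points to a neighborhood of the point $y$ chosen in the box of $a$. Taylor expansion and the centroid property give

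$$\operatorname{mean}\Psi(a,o)=\operatorname{mean}|o-c_j|_Q^2+\bar e+\Big[|a-c_j|_Q^2+\xi\cdot(a-c_j)-e^*(y)\Big]+O(r^3).$$

Replacing $a$ by $y$ changes the bracket by $O(rh^{1.2})=o(h^2)$ and makes it nonnegative, by (9). This proves the claim.

Sum over the classes, using (10) outside $\bigcup_jO_j$. Since $\rho\to0$ and $e,\bar e\le Ch^2$, the integral is at least $\int e+\int e^*-o(h^2)$. Apply (8) with $\delta$ small. □

*Proof (Theorem 5.2).* **Lower bounds in (a) and (c).** Fix $\mu<(\mathrm{div}_d+\mathrm{del}_d)(\det Q)^{1/d}$. Apply Lemma A.5 with $\mu'>\mu$, and apply (7) to $\Psi+Ch^2$. Every graph based on $q$ then has, with high probability, either $\Delta\ge\mu h^2t$ or

$$\Delta<\mu h^2t\quad\text{and}\quad\sum_{i\le t}\big(\xi(a_i)\cdot m(u_i)+\chi(a_i)\big)\ge ch^2t.\tag{11}$$

It suffices to find an audit that the truthful policy passes with high probability, and that fails with high conditional probability under (11). Lemma A.3 and (5) then give loss at least $F(\mu\lambda)-o(1)$, and $\mu$ can approach $\beta_d^*\Lambda$. Write $\psi_i=\psi(a_i-x_i)$. Given the observations, these are independent and bounded, with means $m_i=m(u_i)$.

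For (c), the task may depend on $q$. The audit is

$$\sum_{i\le t}\big(\xi(a_i)\cdot\psi_i+\chi(a_i)\big)\le h^{2.5}t.$$

Under the truthful policy, the sum has mean $O(h^5t)$ and standard deviation $O(h\sqrt t)=O(h^3t)$. Under (11), it has conditional mean at least $ch^2t$ and conditional standard deviation $O(h^3t)$. Chebyshev's inequality gives both properties.

For (a), the audit must not depend on $q$. Let $M$ be the number of boxes and $n=t/M$. As $d\le3$, we have $M\le Ch^{-3.6}$ and $n\ge ch^{-0.4}$. For a box $B$, let $I_B=\{i\le t:a_i\in B\}$. The audit requires

$$\big||I_B|-n\big|\le h^{0.1}n\ \text{ for all }B,\qquad
H:=\sum_B\sum_{\substack{i,j\in I_B\\i\ne j}}\psi_i\cdot\psi_j\le\theta:=h^{2.1}Mn^2.$$

The threshold satisfies

$$\theta/(\sqrt M\,n)\ge ch^{-0.1},\qquad\theta/(h^2t)\ge ch^{-0.3}.\tag{12}$$

Put $m_B=\sum_{i\in I_B}m_i$, $W=\sum_B|m_B|^2$, and $\varepsilon_i=\psi_i-m_i$. Then

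$$H=W-\sum_i|m_i|^2+2\sum_B\sum_{i\in I_B}\varepsilon_i\cdot(m_B-m_i)+\sum_B\sum_{\substack{i,j\in I_B\\i\ne j}}\varepsilon_i\cdot\varepsilon_j.$$

Conditional on observations that pass the count test, it follows that

$$W-C\Delta\le\mathrm EH\le W,\qquad\operatorname{Var}H\le C(nW+Mn^2).\tag{13}$$

The truthful policy fails the count test with probability at most $2M\exp(-h^{0.2}n/3)\to0$. When it passes, $W=O(h^8Mn^2)=o(\theta)$. By (12) and (13), $H\le\theta$ with high probability.

Now suppose that (11) holds and the count test is passed. Since $\int\chi=0$, we have $\sum_i\chi(a_i)=O(h^{2.1}t)$. Therefore

$$ch^2t\le\sum_i\xi(a_i)\cdot m_i\le Ch\sqrt{MW}.$$

Thus $W\ge ch^2Mn^2$, and $W/\theta\to\infty$. By (12) and (13), $H/W\to1$ in conditional probability, so the audit fails.

**Upper bound in (a).** Let $d\le2$ and fix $f=f_{\Sigma,\nu}$. Use the scheme of Section 4.3 with the lattice $G_0\mathbb Z^d$ of Lemma A.4. The covariance of $W_y$ is continuous and periodic in $y$. Its mean has trace $\mathrm{div}_d+\mathrm{del}_d$, so by symmetry the mean is $\beta_d^*I$.

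Choose $\theta_1,\dots,\theta_n\in(1,1+1/n)$ with pairwise irrational ratios. For scheme $j$, transform the cells and tents by $\theta_j\Sigma^{1/2}$ and fit them to the torus. This gives a fixed discretization with at most $k$ classes. Its integer matrix $N_{k,j}$ satisfies $hN_{k,j}\to\theta_j^{-1}N$, where $N=(\Sigma^{1/2}G_0)^{-1}$. The covariance of $W_y$ becomes $h^2(\theta_j^2\Xi(N_{k,j}y)+o(1))$, for a fixed continuous $\mathbb Z^d$-periodic function $\Xi$ of mean $\beta_d^*\Sigma$.

Add jumps from $\nu$ as before, with $\beta=\beta_d^*$. Expanding (2) gives $f_j=f_0+r_j+O(1/n)+o(1)$ uniformly, where

$$r_j(x,o)=\frac{\operatorname{tr}\big((\Xi(N_{k,j}o)-\beta_d^*\Sigma)\nabla^2\phi(o-x)\big)}{2\phi(o-x)}.$$

To apply Lemma A.1, it remains to show that $\langle r_j,f_0\rangle_x$ and $\langle r_i,r_j\rangle_x$, $i\ne j$, tend to zero uniformly in $x$. Approximate $\Xi-\beta_d^*\Sigma$ uniformly by trigonometric polynomials without constant term. The inner products become finite sums of Fourier coefficients of translates of fixed continuous functions. The frequencies are $N_{k,j}^\top\mathbf m$ and $N_{k,i}^\top\mathbf m+N_{k,j}^\top\mathbf m'$, with nonzero integer vectors $\mathbf m,\mathbf m'$. They tend to infinity, because $\mathbf m/\theta_i+\mathbf m'/\theta_j\ne0$. The Riemann–Lebesgue lemma gives the claim.

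For each task, the best of the $n$ discretizations does at least as well as a random one. Let $\|f\|\to\Lambda$.

**Part (b).** The lower bound follows from Theorem 5.1. For the upper bound, we imitate the dithered scheme in that theorem's proof with a random fixed discretization.

Divide $O$ into cubes $B$ of side $\ell=1/\lceil h^{-0.99}\rceil$. Give each cube an independent uniform dither $U_B$, drawn once, and set

$$q(o)=\big(B,\Pi_k(o+U_B)\big)\qquad(o\in B).$$

Since $\ell/h\to\infty$ and $\Pi$ has density below one, $q$ has at most $k$ classes for large $k$.

Call a cube *used* if an earlier observation fell in it. The dithers of unused cubes are independent of the past. We will replace $o$ by a point $o^*$ with almost the same density. Either $o^*=o$ lies in an unused cube, or $o^*$ is drawn by the robot itself. In the first case we apply (1) with $U_B$, and in the second with a fresh dither. In both cases the surrogate is $o^*$ plus an independent error with the same law as in the dithered scheme. Jumps from $\nu$ are then added as before.

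Let $[o]$ be the center of the cube containing $o$, and let $c_B$ be the center of $B$. Let $N_B$ be the concentric cube of side $L\sim h^{0.7}$, an odd multiple of $\ell$. On $N_B$ define

$$\zeta_B(o)=\frac{12([o]-c_B)}{L^2-\ell^2}.$$

For every translate $p$ of $\phi$, Taylor's theorem gives

$$\operatorname*{mean}_Bp=p(c_B)+O(\ell^2),\quad
\operatorname*{mean}_{N_B}p=p(c_B)+O(L^2),\quad
\operatorname*{mean}_{N_B}\zeta_Bp=\nabla p(c_B)+O(L).\tag{14}$$

Put $n_0=\lceil h^{-0.6}\rceil$. Observations have bounded conditional densities, and $tL^d\le Ch^{-0.5}$ because $d\ge5$. The probability that some $N_B$ receives $n_0$ of the first $t$ observations is thus at most $\ell^{-d}(Ch^{0.1})^{n_0}\to0$. Until this happens, each point lies in at most $n_0$ of the sets $N_B$ with $B$ used. If it happens, the robot continues arbitrarily. In the analysis we instead continue with the dithered scheme, which changes the law by $o(1)$.

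Choose $\alpha=C\ell/L$ so that $|\zeta_B(o)\cdot(y-c_B)|\le\alpha$ for $o\in N_B$ and $y\in B$. Put $\alpha'=\alpha(\ell/L)^d$, and define

$$\begin{aligned}L^d\,j(o,y)={}&\alpha'n_0\,\mathbf 1\{|[o]-[y]|_\infty<L\}\\
&+\sum_{B\text{ used}}\Big[\mathbf 1_{N_B}(o)\mathbf 1_B(y)\big(\alpha+\zeta_B(o)\cdot(y-c_B)\big)+\alpha\mathbf 1_B(o)\mathbf 1_{N_B}(y)-\alpha'\mathbf 1_{N_B}(o)\mathbf 1_{N_B}(y)\Big].\end{aligned}$$

The first line dominates the sum of the negative terms, so $j\ge0$. The function $j$ depends on $o$ only through its cube, which the robot knows. Its integral in $y$ is $\eta$ on unused cubes and $\eta+\alpha$ on used cubes, where

$$\eta=\alpha'n_0(2-\ell/L)^d\le Ch^{1.14}.$$

Both integrals are below one. Draw $o^*$ from the subprobability density $j(o,\cdot)$. With the remaining probability, keep $o^*=o$ if its cube is unused, and draw $o^*$ uniformly from that cube if it is used.

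Condition on the past and the current state, so that $o$ has a density $p$ that is a translate of $\phi$. By (14) and $L^2\le\ell$,

$$\int j(o,y)p(o)\,\mathrm do=\eta p(y)+O(\eta\ell)+\sum_{B\text{ used}}\mathbf 1_B(y)\big(\alpha p(c_B)+\nabla p(c_B)\cdot(y-c_B)+O(\ell L)\big).$$

Here the last two terms in the bracket defining $j$ cancel up to a total of $O(\alpha'n_0L^2)$. The remaining probability contributes $(1-\eta)p(y)$ on unused cubes and $(1-\eta-\alpha)\operatorname{mean}_Bp$ on a used cube $B$. The density $p^*$ of $o^*$ therefore equals $p+O(\eta\ell)$ on unused cubes and $p+O(\ell L)$ on used cubes. Hence

$$\int\frac{(p^*-p)^2}{p}\le C\big(\eta^2\ell^2+t\ell^{d+2}L^2\big)\le C\big(h^{4.26}+h^{4.33}\big).$$

This also bounds the Kullback–Leibler divergence from the dithered scheme at one step. Adding the independent error, and averaging over the part of the past absent from the trajectory, cannot increase it. By the chain rule, the divergence over $t$ steps is $O(h^{0.26})$. Pinsker's inequality shows that the two schemes have the same value up to $o(1)$. For each task, some outcome of the dithers $U_B$ does at least as well as the average. □

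*Proof (Proposition 5.3).* Use (2) with products of one-dimensional tents. The coordinates of $W_y$ are independent, with mean zero, variance at most $h^2/4+h^2/12=h^2/3$, and size at most $3h/2$. Adding them one at a time gives

$$|\tilde p(y)-p(y)|\le\frac{h^2}6\sum_i\sup_{|w|_\infty\le3h/2}|\partial_i^2p(y+w)|.$$

The divergence per step is at most $\int(\tilde p-p)^2/p\le K^2h^4/36$. By the chain rule and Pinsker's inequality, the loss at time $t$ is at most $Kh^2\sqrt{t/72}$. Finally, $(1-\gamma)\sum_t\gamma^t\sqrt t\le(1-\gamma)^{-1/2}$ by Jensen's inequality. □

*Proof (Corollary 5.4).* Let $n=\lceil d\log_2\frac2{1-\gamma}\rceil$ and $\gamma'=\gamma^n$, so that $1-\gamma'\sim n(1-\gamma)\to0$. Choose $\lambda\ge1$ with $F(\beta_d\Lambda\lambda)>\epsilon$. Take the reporting task from the proof of Theorem 5.1 for $\gamma'$ and $k=\lfloor(\lambda^2(1-\gamma'))^{-d/4}\rfloor$. It has at most $2^dk^4\le2^n$ actions.

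Stretch each step into a round of $n$ steps, in which the robot spells its report in binary. The extra observations come from independent, irrelevant targets. Pay the reward of each round throughout the next, which multiplies values by $\gamma'$. Conditional on the extra observations, a graph with $k$ classes per node acts as a $k$-ary tree for the original task. Its loss therefore exceeds $\epsilon$ for $\gamma$ near one. □

*Proof (Theorem 5.5).* (a) Following Wilson (2000), draw $(X,Y)$ uniformly from the region

$$0<y<1,\qquad-\sqrt{-2\ln(1-y)}\le x\le\sqrt{-2\ln y}.$$

The section at $x$ has length $e^{-x^2/2}$, so $X$ is standard normal. Given $Y$, it is uniform on an interval of length at least $\sqrt{2\ln2}>1$.

For each coordinate and step, draw $Y$ and scale this interval by $1/(m-1)$. Lift the coordinate to $[0,1)$, and quantize it with subtractive dither and step equal to the interval's length. Shift the output so that the error is uniform on the interval. This uses at most $m$ classes per coordinate. The error is independent of $o$ and exactly Gaussian, with variance $\eta=(m-1)^{-2}$. Hence $V_k(\sigma^2)\ge V^*(\sigma^2+\eta)$.

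The function $V^*$ takes values in $[0,1]$. It is nonincreasing, since a policy can add noise itself. Therefore $\int_0^\infty(V^*(s)-V^*(s+\eta))\,\mathrm ds\le\eta$, and Markov's inequality gives (a).

(b) Let a hidden parameter $\theta$ be uniform in the ball of radius $1/k$ in $\mathbb R^k$. Given $\theta$, let the targets be independent with density $1+\sum_{j=1}^k\theta_j\cos(2\pi jx^{(1)})$, where $x^{(1)}$ is the first coordinate. The actions form a finite $\delta/2$-net of the ball. The reward is one if $|a-\theta|\le\delta$ and zero otherwise.

For any $q$ and $\sigma$, the law of $q(o)$ is an affine function of $\theta$ with values in a simplex of dimension $k-1$. It is therefore constant along some direction. Given the chord through $\theta$ in that direction, the actions are independent of the position of $\theta$ on the chord. Integrating over chords bounds the expected reward at each step by $C_k\delta$, where $C_k$ depends only on $k$. Choose $\delta\le\epsilon/C_k$.

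With the full observations,

$$\mathrm E[\cos(2\pi jo^{(1)})\mid\theta]=\tfrac12\theta_je^{-2\pi^2j^2\sigma^2}.$$

Sample means thus estimate $\theta$ consistently, uniformly over $\sigma\le\sigma_1$. Hence $V^*\to1$ uniformly as $\gamma\to1$. □
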